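# A Direct Proof of the Partially Convexified Hamiltonian Inclusion for Normal $L^\infty$ Local Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract**

In 2014 Vinter obtained two results for optimal control problems whose velocity sets are integrably bounded and integrably Lipschitz, but possibly non-convex. A $W^{1,1}$ local minimizer can violate the Hamiltonian inclusion. An $L^\infty$ local minimizer that is normal with respect to this inclusion satisfies its stronger, partially convexified form. We give simpler proofs of both, under the original hypotheses. Our counter-example is planar, has a linear cost and has no endpoint constraints. The positive result is obtained by applying Ekeland's principle to a least squares residual, and by choosing a relaxed trajectory at which the velocity depends continuously on the trajectory. The proof quotes no necessary condition of optimal control, and uses neither Stegall's theorem nor the Filippov–Ważewski relaxation theorem. The two Hamiltonian necessary conditions on which the original proof rests come out as corollaries.

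**Keywords:** Optimal Control, Differential Inclusions, Hamiltonian Inclusion, Baire Category.

## 1 Introduction

This paper concerns first order necessary conditions for the problem

$$(P)\ \begin{cases}\text{Minimize } g(x(0),x(1))\\ \text{over } x\in W^{1,1}([0,1];\mathbb R^n)\text{ such that}\\ \dot x(t)\in F(t,x(t))\ \text{ a.e.},\qquad (x(0),x(1))\in C.\end{cases}$$

The values of $F$ are non-empty closed subsets of $\mathbb R^n$. A solution of the differential inclusion is an *$F$-trajectory*, and it is *feasible* if its endpoints lie in $C$. A feasible $F$-trajectory $\bar x$ is an *$L^\infty$ local minimizer* if, for some $\delta>0$, no feasible $F$-trajectory with $\|x-\bar x\|_{L^\infty}\le\delta$ has lower cost. Using the norm $|x(0)|+\|\dot x\|_{L^1}$ instead gives the weaker notion of a *$W^{1,1}$ local minimizer*.

The hypotheses are those of Vinter [15]. For some $\epsilon>0$ and non-negative integrable functions $c$ and $k$:

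**(H1):** $F$ is $\mathcal L\times\mathcal B$ measurable, $g$ is locally Lipschitz and $C$ is closed,

**(H2):** $F(t,x)\subset c(t)\mathbb B$,

**(H3):** $F(t,x)\subset F(t,x')+k(t)|x-x'|\mathbb B$,

for a.e. $t$ and all $x,x'\in\bar x(t)+\epsilon\mathbb B$.

Put $H(t,x,p)=\max_{v\in F(t,x)}p\cdot v$, and write $\partial H$ for its limiting subdifferential in $(x,p)$. The necessary conditions involve an arc $p\in W^{1,1}$ and a number $\lambda\ge0$. They are the transversality condition, the Hamiltonian inclusion and the partially convexified Hamiltonian inclusion:

$$(p(0),-p(1))\in\lambda\,\partial g(\bar x(0),\bar x(1))+N_C(\bar x(0),\bar x(1)),\tag{1}$$

$$(-\dot p(t),\dot{\bar x}(t))\in\operatorname{co}\partial H(t,\bar x(t),p(t))\quad\text{a.e.},\tag{2}$$

$$-\dot p(t)\in\operatorname{co}\{q\mid(q,\dot{\bar x}(t))\in\partial H(t,\bar x(t),p(t))\}\quad\text{a.e.}\tag{3}$$

Clearly (3) implies (2). Two theorems form the background. The first is usually derived from the Euler–Lagrange inclusion by dualization [2], [5], [11], [14]. The second is due to Clarke [3].

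**Theorem 1.1** *Assume (H1)–(H3) and that $F$ is convex valued. If $\bar x$ is a $W^{1,1}$ local minimizer, then (1) and (3) hold for some $(p,\lambda)\ne(0,0)$.*

**Theorem 1.2** *Assume (H1)–(H3). If $\bar x$ is an $L^\infty$ local minimizer, then (1) and (2) hold for some $(p,\lambda)\neq(0,0)$.*

Vinter [15] showed by example that Thm. 1.2 fails for $W^{1,1}$ local minimizers. He also proved that (3) can replace (2) in Thm. 1.2 when $\bar x$ is normal. His proof invokes both theorems above, the relaxation theorem and Stegall's variational principle, and then passes to the limit in a sequence of augmented problems. Ioffe [7] has since treated both Hamiltonian conditions for possibly unbounded velocity sets. We do not pursue that generality, and our detailed comparison of proofs is with [15] only.

Section 2 gives a smaller counter-example, which is discussed in Section 3. Section 4 proves the positive result without using Thm. 1.1 or Thm. 1.2. All multipliers are computed in one lemma, by differentiating a Hilbert space norm, and this lemma involves only $\operatorname{co}F$. Non-convexity is then handled by a short Baire category argument.

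**Notation and tools.** $\mathbb B$ is the closed unit ball, $d_D$ is the distance to a set $D$, and $\operatorname{Gr}$ denotes a graph. $N_D$ and $\partial f$ are the limiting normal cone and subdifferential [12]. Besides measurable selections and Mazur's lemma, the proofs in Sections 2 and 4 use the following textbook facts.

**(T1)** (Ekeland; see [14, Ch. 3].) Let $f\ge0$ be continuous on a Banach space and let $\sigma>0$. Call $z$ *$\sigma$-stationary* for $f$ if $z$ minimizes $f+\sigma\|\cdot-z\|$. For every $x$ there is a $\sigma$-stationary $z$ with $f(z)+\sigma\|z-x\|\le f(x)$.

**(T2)** (Aumann; see [1, §8.6].) Let $M$ be a measurable multifunction on a compact interval, with non-empty closed values in a fixed ball of $\mathbb R^n$. Every measurable selection of $\operatorname{co}M$ has the same integral as some measurable selection of $M$.

**(T3)** (Baire; see [10, Thm. 48.5].) A pointwise limit of a sequence of continuous maps from a complete metric space to a metric space is continuous at a dense set of points.

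**(T4)** (See [12, Chs. 6, 8–10].) Let $D\subset\mathbb R^m$ be closed and let $f:\mathbb R^m\to\mathbb R$ be locally Lipschitz.

- $N_D$ has closed graph, and $a-e\in N_D(e)$ whenever $e$ is a nearest point in $D$ to $a$.
- $\partial f$ is locally bounded and has closed graph. If $\psi\le f$, $\psi(y)=f(y)$ and $\psi$ is differentiable at $y$, then $\nabla\psi(y)\in\partial f(y)$.
- $\partial f(y)$ lies in the convex hull of the limits $\lim\nabla f(z_j)$, taken along points of differentiability $z_j\to y$.
- If $E=\{(e,\gamma)\mid e\in D,\ \gamma\ge f(e)\}$ and $(\xi,-\lambda)\in N_E(e,\gamma)$, then $\lambda\ge0$ and $\xi\in\lambda\partial f(e)+N_D(e)$.

## 2 A Planar Example

Consider the following case of $(P)$, in which $n=2$ and $C=\mathbb R^4$:

$$\begin{cases}\text{Minimize } x_2(0)-2x_2(1)\\ \text{subject to } \dot x\in F(x):=\{(u,\,-(1-|u|)\,|x_2|)\mid -1\le u\le1\}.\end{cases}$$

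Hypotheses (H1)–(H3) hold at $\bar x\equiv0$, with $\epsilon=c=k=1$.

**Proposition 2.1** *For this problem:*

*(a): $\bar x\equiv 0$ is a $W^{1,1}$ local minimizer,*

*(b): $\bar x$ is not an $L^\infty$ local minimizer,*

*(c): no $(p,\lambda)\ne(0,0)$ satisfies (1) and (2), and so none satisfies (1) and (3).*

**Proof.** (a): Let $x$ be a trajectory with $\|x\|_{W^{1,1}}\le1/4$, and put $a=x_2(0)$. We have $\dot x_2=-(1-|\dot x_1|)|x_2|\le0$. If $a\le0$, then $x_2(1)\le a\le a/2$. If $a>0$, then
$$x_2(1)=a\exp(\|\dot x_1\|_{L^1}-1)\le ae^{-3/4}<a/2 .$$
In both cases the cost is non-negative.

(b): For $a>0$ take $x_2\equiv a$, and let $x_1$ be a sawtooth with slopes $\pm1$ and values in $[0,a]$. This trajectory has cost $-a$, and it tends uniformly to $0$ as $a\downarrow0$.

(c): Condition (1) says that $p(0)=(0,\lambda)$ and $p(1)=(0,2\lambda)$. Condition (2) gives $|\dot p|\le|p|$, so $\lambda=0$ forces $p\equiv0$. Suppose $\lambda>0$. On the open set $\{p_2>0\}$ we have $H(x,p)=|p_1|$, which is independent of $x$. By (2), $p$ is constant for as long as $p_2$ stays positive, and hence on all of $[0,1]$. This contradicts $p(0)\ne p(1)$. ∎

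## 3 Discussion

(i): The mechanism is the one found by Vinter in his three-dimensional example with a constrained initial state. The velocities that determine $H$ remain far from $\dot{\bar x}$, so a trajectory that is $W^{1,1}$ close to $\bar x$ can use them only briefly.

(ii): The set $F(0)=[-1,1]\times\{0\}$ is convex, and the proof of (c) shows that $\bar x$ is normal in the sense of Section 4. Thus Thm. 1.2 and Thm. 4.1 below both fail for $W^{1,1}$ local minimizers, even if $F$ is convex valued along $\bar x$. In [15] this last point is made with a variant of the main example.

(iii): There is no counter-example with $n=1$. To see this, let $\bar x$ be a $W^{1,1}$ local minimizer satisfying (H1)–(H3). The Euler–Lagrange theorem [14, Ch. 7], which we use only in this remark, provides $(p,\lambda)\neq(0,0)$ satisfying (1), $|\dot p|\le k|p|$ and $p\,\dot{\bar x}=H(t,\bar x,p)$ a.e.

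If $p\equiv0$, then (2) follows from (T4) and the inequality $H(t,x,r)\ge r\dot{\bar x}-k|r||x-\bar x|$. Otherwise $p$ never vanishes; say $p>0$. Then $\dot{\bar x}=\max F(t,\bar x)$. So every $F$-trajectory $\bar x+u$ with $\|u\|_{L^\infty}\le\epsilon$ satisfies $\dot u\le k|u|$, and
$$\|\dot u\|_{L^1}=2\int_0^1\dot u^+\,dt-\int_0^1\dot u\,dt\le2(\|k\|_{L^1}+1)\|u\|_{L^\infty}.$$
Hence $\bar x$ is an $L^\infty$ local minimizer, and Thm. 1.2 applies.

## 4 The Partially Convexified Inclusion for Normal Minimizers

**Definition** A feasible $F$-trajectory $\bar x$ is *normal* (with respect to the Hamiltonian inclusion) if no non-zero $p\in W^{1,1}$ satisfies (1) and (2) with $\lambda=0$.

**Theorem 4.1** (Vinter [15, Thm. 4.1]) *Let $\bar x$ be a normal $L^\infty$ local minimizer for $(P)$, and assume (H1)–(H3). Then some $p\in W^{1,1}([0,1];\mathbb R^n)$ satisfies (1) and (3) with $\lambda=1$.*

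**Remarks**

(a): The proof shows first that $\bar x$ remains a local minimizer when $\operatorname{co}F$ replaces $F$. This consequence of normality is known from [15] and from Palladino and Vinter [13], who follow earlier work of Warga. Here it is obtained from (T3). Category methods for differential inclusions go back to Cellina and to De Blasi and Pianigiani [4]. The use of continuity points of the derivative is borrowed from Kirchheim's work on partial differential inclusions [8].

(b): Lemma 4.2 is a special case of the dualization theorems in [2], [5], [11]. We need it only at nearest points, where quadratic regularization gives a proof of a few lines. The residual in Lemma 4.3 is modelled on the proof of the Kruger–Mordukhovich extremal principle [9]. Restoring feasibility by Ekeland's principle is a device of Ioffe; see [6].

**Proof.** We normalize the data, prove two lemmas, and conclude in three steps.

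*Normalization.* As in [3] and [15], we change the time variable. Put $m=1+2c+k$, $\tau(t)=\int_0^tm$ and $T=\tau(1)$. Let $\pi$ be the projection onto $\epsilon\mathbb B$, and set
$$\tilde F(\tau(t),x)=\frac{F(t,\bar x(t)+\pi(x))-\dot{\bar x}(t)}{m(t)} .$$
Both $\tau$ and its inverse are absolutely continuous. The substitution $\tilde x\circ\tau=x-\bar x$ matches $F$-trajectories within $\epsilon$ of $\bar x$ with $\tilde F$-trajectories within $\epsilon$ of $0$, and it preserves $W^{1,1}$ distances. Also
$$m(t)\,\partial\tilde H(\tau(t),0,p)=\partial H(t,\bar x(t),p)-(0,\dot{\bar x}(t)),$$
so (2) and (3) are preserved when $\tilde p\circ\tau=p$. Translate $C$ and $g$, and redefine $\tilde F$ as $\{0\}$ for a null set of times. We may then assume that the time interval is $[0,T]$, that $\bar x\equiv0$ and $g(0,0)=0$, and that for all $t,x,x'$
$$0\in F(t,0),\qquad F(t,x)\subset\mathbb B,\qquad F(t,x)\subset F(t,x')+|x-x'|\mathbb B .$$
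The multifunction $\operatorname{co}F$ has the same properties and the same Hamiltonian. Define
$$\Gamma(t)=\operatorname{Gr}\operatorname{co}F(t,\cdot),\qquad Q_t(y,r,v)=\{q\mid(q,v)\in\partial H(t,y,r)\}.$$
The closed sets $\Gamma(t)$ depend measurably on $t$, because $d^2_{\Gamma(t)}(a,b)$ is the infimum of $|z-a|^2+d^2_{\operatorname{co}F(t,z)}(b)$ over rational $z$.

**Lemma 4.2** *Let $(y,v)$ be a nearest point in $\Gamma(t)$ to $(a,b)$, and write $(a,b)-(y,v)=s(-q,r)$ with $s>0$. Then $q\in\operatorname{co}Q_t(y,r,v)$ and $|q|\le|r|$.*

*Proof.* Let $w(z)$ be the projection of $b$ onto $\operatorname{co}F(t,z)$, and put $\varphi(z)=|b-w(z)|^2/(2s)$. Then $w$ is continuous, $w(y)=v$, and $\varphi$ is locally Lipschitz. The point $y$ minimizes $\varphi(z)+|z-a|^2/(2s)$, so $-q\in\partial\varphi(y)$.

For all $z$ and $\zeta$,
$$H(t,z,\zeta)\ \ge\ \zeta\cdot w(z)\ \ge\ \zeta\cdot b-\tfrac s2|\zeta|^2-\varphi(z),$$
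with equality throughout when $\zeta=(b-w(z))/s$. So, wherever $\varphi$ is differentiable, (T4) gives
$$(-\nabla\varphi(z),\,w(z))\in\partial H\big(t,z,(b-w(z))/s\big).$$
Hence every limit of $-\nabla\varphi(z_j)$ with $z_j\to y$ lies in $Q_t(y,r,v)$. By (T4), $q$ is a convex combination of such limits. Finally $Q_t(y,r,v)\subset|r|\mathbb B$, since $H(t,\cdot,\zeta)$ is $|\zeta|$-Lipschitz for each $\zeta$. ∎

*The residual.* Let $W$ be the Hilbert space $W^{1,2}([0,T];\mathbb R^n)$, with $\|x\|^2=|x(0)|^2+\|\dot x\|_{L^2}^2$. Convergence in $W$ implies uniform convergence. Put $E=\{(e,\gamma)\mid e\in C,\ \gamma\ge g(e)\}$, and for $\gamma\in\mathbb R$ define
$$\rho_\gamma(x)=\Big(\int_0^Td^2_{\Gamma(t)}(x(t),\dot x(t))\,dt+d_E^2(x(0),x(T),\gamma)\Big)^{1/2}.$$
This is a Lipschitz function on $W$. Its zeros are exactly the feasible $\operatorname{co}F$-trajectories of cost at most $\gamma$.

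**Lemma 4.3** *Let $\gamma_i\to\gamma$ and $\sigma_i\to0$. Let $x_i$ be $\sigma_i$-stationary for $\rho_{\gamma_i}$, and suppose that*
$$\|x_i\|_{L^\infty}\to0,\qquad 0<s_i:=\rho_{\gamma_i}(x_i)\to0 .$$
*Then (1) and (2) hold, on $[0,T]$, for some $(p,\lambda)\ne(0,0)$. Moreover:*

*(a): if $\gamma>0$, then $\lambda=0$,*

*(b): if $\|x_i\|\to0$, then (3) holds.*

*Proof.* Select measurably a nearest point $(y_i(t),v_i(t))$ in $\Gamma(t)$ to $(x_i(t),\dot x_i(t))$. Let $e_i$ be a nearest point in $E$ to $(x_i(0),x_i(T),\gamma_i)$. Write
$$(x_i,\dot x_i)-(y_i,v_i)=s_i(-q_i,r_i),\qquad(x_i(0),x_i(T),\gamma_i)-e_i=s_i(\alpha_i,\beta_i,-\lambda_i).\tag{4}$$
Then $(\alpha_i,\beta_i,-\lambda_i)\in N_E(e_i)$ and
$$\|q_i\|_{L^2}^2+\|r_i\|_{L^2}^2+|\alpha_i|^2+|\beta_i|^2+\lambda_i^2=1 .\tag{5}$$
By Lemma 4.2,
$$q_i(t)\in\operatorname{co}Q_t(y_i(t),r_i(t),v_i(t)),\qquad|q_i(t)|\le|r_i(t)|\quad\text{a.e.}\tag{6}$$

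*The costate.* In the formula for $\rho_{\gamma_i}(x_i+h)$, replace the distances to $\Gamma(t)$ and $E$ by the distances to the fixed points $(y_i(t),v_i(t))$ and $e_i$. The result is a majorant, equal to $s_i>0$ at $h=0$. It is the Hilbert norm of an affine function of $h$, so it is differentiable at $0$, with derivative
$$\ell_i(h)=\int_0^T(r_i\cdot\dot h-q_i\cdot h)\,dt+\alpha_i\cdot h(0)+\beta_i\cdot h(T).$$
Stationarity of $x_i$ gives $\|\ell_i\|\le\sigma_i$. Put $p_i(t)=-\beta_i+\int_t^Tq_i$. Integration by parts yields
$$\ell_i(h)=\int_0^T(r_i-p_i)\cdot\dot h\,dt+(\alpha_i-p_i(0))\cdot h(0),$$
and therefore
$$\|r_i-p_i\|_{L^2}^2+|\alpha_i-p_i(0)|^2\le\sigma_i^2 .$$
By (5), the $p_i$ are bounded in $W$. Along a subsequence they converge weakly in $W$, and uniformly, to some $p$, while $\lambda_i\to\lambda$. Thus
$$q_i\rightharpoonup-\dot p\ \text{ and }\ r_i\to p\ \text{ in }L^2,\qquad(\alpha_i,\beta_i)\to(p(0),-p(T)).$$
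If $(p,\lambda)$ were zero, every term in (5) would tend to zero, since $|q_i|\le|r_i|$. So $(p,\lambda)\ne(0,0)$.

Since $e_i\to(0,0,\gamma)$, we have $(p(0),-p(T),-\lambda)\in N_E(0,0,\gamma)$. By (T4), $\lambda\ge0$ and (1) holds. If $\gamma>0$, then $E$ coincides with $C\times\mathbb R$ near $(0,0,\gamma)$, so $\lambda=0$. This proves (a).

*The inclusions.* By (4) and (5), $y_i\to0$ and $\dot x_i-v_i\to0$ in $L^2$. As $|v_i|\le1$ and $x_i\to0$ uniformly, it follows that $v_i\rightharpoonup0$ in $L^2$. Pass to a subsequence along which $(y_i,r_i)\to(0,p)$ a.e. In case (b) we have $v_i\to0$ in $L^2$, so we may also arrange that $v_i\to0$ a.e. By Mazur's lemma, suitable convex combinations of the tails $\{(q_j,v_j)\}_{j\ge i}$ converge a.e. to $(-\dot p,0)$.

Fix a time $t$ at which (6) and all these limits hold, and let $\eta>0$. Since $\partial H(t,\cdot,\cdot)$ is locally bounded and has closed graph, (6) implies that for all large $i$
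$$(q_i(t),v_i(t))\in\operatorname{co}\partial H(t,0,p(t))+\eta\mathbb B .$$
The right side is compact and convex, so it contains $(-\dot p(t),0)$. Letting $\eta\downarrow0$ gives (2).

The multifunction $Q_t$ is also locally bounded with closed graph. In case (b), therefore, $q_i(t)\in\operatorname{co}Q_t(0,p(t),0)+\eta\mathbb B$ for all large $i$, and the same reasoning gives (3). ∎

We now prove the theorem. Let $\delta$ be the radius of local minimality of $\bar x\equiv0$.

**Step 1: A consequence of normality.** There is a $\sigma\in(0,\delta)$ such that
$$x\text{ is }\sigma\text{-stationary for }\rho_1,\quad\|x\|_{L^\infty}<\sigma,\quad\rho_1(x)<\sigma\qquad\Longrightarrow\qquad\rho_1(x)=0 .\tag{7}$$
Otherwise we could apply Lemma 4.3(a), with $\gamma_i=1$, to arcs violating (7) for $\sigma=\sigma_i\downarrow0$. That would contradict normality.

**Step 2: Convexification does not lower the cost near $\bar x$.** Give the set $X=\{x\in W\mid\rho_1(x)=0\}$ the *uniform* metric. We claim that its open subset
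$$U=\{x\in X\mid\|x\|_{L^\infty}<\sigma,\ g(x(0),x(T))<0\}$$
is empty.

The space $X$ is complete. Indeed, if $x_j\in X$ and $x_j\to x$ uniformly, then $x$ is 1-Lipschitz and $\dot x_j\rightharpoonup\dot x$ in $L^2$. Since $\dot x_j(t)\in\operatorname{co}F(t,x(t))+\|x_j-x\|_{L^\infty}\mathbb B$, Mazur's lemma shows that $x$ is a $\operatorname{co}F$-trajectory. As $E$ is closed, $x\in X$.

Let $I_Nx$ be the piecewise linear interpolant of $x$ at the nodes $jT/N$, $0\le j\le N$. Each map $I_N:X\to W$ is continuous, and $I_Nx\to x$ in $W$ for every $x\in X$. Suppose that $U$ is non-empty. By (T3), it contains a point $z$ at which the inclusion map $X\to W$ is continuous:
$$z_N\in X,\quad z_N\to z\text{ uniformly}\qquad\Longrightarrow\qquad\|z_N-z\|\to0 .\tag{8}$$

Apply (T2) to $t\mapsto F(t,z(t))$ between consecutive nodes. This gives an arc $x_N$ that agrees with $z$ at the nodes and satisfies
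$$\dot x_N(t)\in F(t,z(t))\quad\text{a.e.}\tag{9}$$
Both arcs are 1-Lipschitz, so $x_N\to z$ uniformly. They have the same endpoints, and $(z(t),\dot x_N(t))\in\Gamma(t)$. Hence $\rho_1(x_N)\le\|x_N-z\|_{L^2}\to0$. By (T1), there are arcs $z_N$, $\sigma$-stationary for $\rho_1$, with
$$\rho_1(z_N)+\sigma\|z_N-x_N\|\le\rho_1(x_N)\to0 .\tag{10}$$
In particular $z_N\to z$ uniformly, and (7) shows that $z_N\in X$ for large $N$.

Now (8) and (10) give $\|x_N-z\|\to0$, so a subsequence of $\dot x_N$ converges to $\dot z$ a.e. Since $F$ has closed values, (9) yields $\dot z(t)\in F(t,z(t))$ a.e. Thus $z$ is a feasible $F$-trajectory with negative cost and $\|z\|_{L^\infty}<\delta$. This contradicts local minimality, so $U$ is empty.

**Step 3: The multiplier.** Put $\gamma_i=-1/i^2$, so that $\rho_{\gamma_i}(0)\le1/i^2$. By (T1), there are arcs $x_i$, $(1/i)$-stationary for $\rho_{\gamma_i}$, with
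$$\rho_{\gamma_i}(x_i)+\|x_i\|/i\le1/i^2 .$$
Thus $\|x_i\|\to0$. For large $i$ we have $\rho_{\gamma_i}(x_i)>0$, since otherwise $x_i\in U$. Lemma 4.3(b) now provides $(p,\lambda)\ne(0,0)$ satisfying (1), (2) and (3). Normality gives $\lambda>0$. Because $H$ is positively homogeneous in $p$, the pair $(p/\lambda,1)$ also satisfies (1) and (3). Thm. 4.1 is proved. ∎

**Proof of Thms. 1.1 and 1.2.** For Thm. 1.1, carry out Step 3 alone, as far as the appeal to Lemma 4.3(b). When $F$ is convex valued, $W^{1,1}$ local minimality already ensures that $\rho_{\gamma_i}(x_i)>0$ for large $i$, because $\|x_i\|\to0$.

For Thm. 1.2, apply Thm. 4.1 if $\bar x$ is normal. If it is not, then (1) and (2) hold with $\lambda=0$ and $p\neq0$ by definition. ∎

## References

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] D. N. Bessis, Yu. S. Ledyaev and R. B. Vinter, *Dualization of the Euler and Hamiltonian inclusions*, Nonlinear Anal., 43, 2001, pp. 861–882.

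[3] F. H. Clarke, *Necessary Conditions in Dynamic Optimization*, Mem. Amer. Math. Soc., 173, 2005.

[4] F. S. De Blasi and G. Pianigiani, *A Baire category approach to the existence of solutions of multivalued differential equations in Banach spaces*, Funkcial. Ekvac., 25, 1982, pp. 153–162.

[5] A. D. Ioffe, *Euler–Lagrange and Hamiltonian formalisms in dynamic optimization*, Trans. Amer. Math. Soc., 349, 1997, pp. 2871–2900.

[6] A. D. Ioffe, *Towards the theory of strong minimum. A view from variational analysis*, arXiv:1904.10647, 2019.

[7] A. D. Ioffe, *Maximum principles for optimal control problems with differential inclusions*, SIAM J. Control Optim., 62, 2024.

[8] B. Kirchheim, *Rigidity and Geometry of Microstructures*, Lecture Note 16, Max Planck Institute for Mathematics in the Sciences, Leipzig, 2003.

[9] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

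[10] J. R. Munkres, *Topology*, 2nd ed., Prentice Hall, 2000.

[11] R. T. Rockafellar, *Equivalent subgradient versions of Hamiltonian and Euler–Lagrange equations in variational analysis*, SIAM J. Control Optim., 34, 1996, pp. 1300–1314.

[12] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[13] M. Palladino and R. B. Vinter, *Minimizers that are not also relaxed minimizers*, SIAM J. Control Optim., 52, 2014.

[14] R. B. Vinter, *Optimal Control*, Birkhäuser, Boston, 2000.

[15] R. B. Vinter, *The Hamiltonian inclusion for nonconvex velocity sets*, SIAM J. Control Optim., 52, 2014.
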